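# CAPACITY WITHOUT COOPERATION: GATED LOOKUP INJECTION ON A FROZEN BACKBONE

Claude

*Autonomous unpublished manuscript*

## Abstract

The known VC lower bound for per-layer lookup tables comes with a backbone built by hand to decode the table. We ask what capacity remains when the backbone is given and frozen. For gated lookup injection with $K$ rows and $\lambda$ slices of width $p$, in exact arithmetic, we give two answers. First, on *every* pre-norm backbone and for almost all frozen projections, the gate lets each row run its own ReLU network with $\Theta(p\lambda)$ weights and depth $\Theta(\lambda)$. If the backbone distinguishes enough contexts, the table alone then has VC dimension $\Omega(Kp\lambda^2\log p)$ under random projections. This floor is attained when $\lambda$ is polynomial in $p$. Second, *almost every* sufficiently wide unnormalised backbone does as well as the hand-built one. With random frozen projections and two vectors set independently of the labels, the table reaches the full depth-weighted rate. Under explicit conditions on size and placement, freezing the backbone at a generic value therefore lowers the VC dimension by only a constant factor.

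## 1 Introduction

A lookup table can be attached to a model that already exists. Gated lookup injection (GLI), the abstraction of per-layer embeddings introduced by Anonymous (2026), adds a residual sub-block at a set of layers $\Lambda$ and leaves the rest of the network as it was. For depth $L$ and context length $T$, that paper assigns the table the budget

$$\Omega_\Lambda=Kp\sum_{\ell\in\Lambda}(L-\ell+1)$$

and constructs a model that shatters $\Omega(\Omega_\Lambda\log T)$ inputs.

In that construction every later layer is wired to extract one more digit from a table entry. The paper accordingly interprets $\Omega_\Lambda$ as what a cooperating backbone can obtain. Its placement experiments, however, use a frozen random backbone, to which the lower bound does not apply. Does the backbone have to cooperate, and how little capacity can the table have if it does not?

Table 1: Capacity when only the table varies, with $\lambda=|\Lambda|$. The size conditions are in the cited statements.

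| Backbone | Projections and read-out | VC dimension | Reference |
|---|---|---|---|
| hand-built | hand-built | $\Omega(\Omega_\Lambda\log T)$ | Anonymous (2026) |
| idle after the first slice | arbitrary | $O(Kp\lambda^2\log(p\lambda))$ | Prop. 1 |
| any pre-norm one that routes | Gaussian | $\Omega(Kp\lambda^2\log p)$ | Thm. 4 |
| almost any unnormalised one | Gaussian but for two vectors | $\Theta(\Omega_\Lambda\log T)$ | Cor. 7 |

The results are as follows.

- **Each row is a deep network.** The table supplies only multiplicative gains, and the gates have no biases. Even so, a row of $p\lambda$ entries can implement an arbitrary ReLU network of width about $\sqrt{p/3}$ and depth about $\lambda/2$ (Theorem 2).
- **A sharp floor.** No pre-norm backbone that routes context can hold the capacity below order $Kp\lambda^2\log p$, and some allow no more (Theorem 4, Corollary 6).
- **The placement law is generic.** On almost every unnormalised backbone, each untrained layer extracts $\Omega(\log T)$ further bits per entry placed before it (Theorem 5, Corollary 7).

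## 2 Setup

### 2.1 Backbone

Inputs are $X=(x_0,\dots,x_{T-1})\in\Sigma^T$ with $|\Sigma|=K$. The initial state $h_i^{(0)}\in\mathbb R^d$ is the sum of fixed token and position embeddings. Each of the $L$ layers adds to the state a causal attention output and then a feed-forward (FFN) output. The classifier is $\mathbf 1[w_{\rm out}^\top h^{(L)}_{T-1}>0]$. We consider two classes of backbone.

A backbone is **bounded** if the output of each sublayer is bounded uniformly over all states. Every pre-norm Transformer is bounded, whatever its weights, attention rule and continuous activations.

An **unnormalised** backbone is one from the class of Yang et al. (2026) and Anonymous (2026), with residual connections. It has ReLU FFNs with biases, and $H$ heads of dimension $d_h\le d$ per layer. Attention is average-hard, although our lower bound also allows softmax. Apart from biases, head $a$ of layer $k$ has scores $h_i^\top Q_{k,a}h_j$ and values $V_{k,a}h_j$. Each of $Q_{k,a}$ and $V_{k,a}$ is a product of a $d\times d_h$ and a $d_h\times d$ weight matrix. "Almost every" refers to Lebesgue measure on the weights.

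### 2.2 Gated lookup injection

Let $\Lambda=\{\ell_1<\dots<\ell_\lambda\}\subseteq[L]$ and $p\le d$, and let the key be the token. After layer $\ell_j$, slice $j$ performs

$$h_i\leftarrow h_i+U_j\big(z_{j,i}\odot\sigma(A_jh_i)\big),\qquad z_{j,i}=P_jh_i^{(0)}+E_j[x_i].$$

Here $\sigma=\mathrm{ReLU}$, $A_j,P_j\in\mathbb R^{p\times d}$, $U_j\in\mathbb R^{d\times p}$ and $E_j\in\mathbb R^{K\times p}$. This is Definition 1 of Anonymous (2026), with $A=P_{\rm in}$, $U=P_{\rm out}$ and the fixed scale absorbed. Gate $u$ is *open* at $h$ if $(A_jh)_u>0$.

At any one position, the row of a token can give $z$ any value. We therefore specify $z$ directly, and $P_j$ may be arbitrary.

### 2.3 The table-only class

We call $A_j,U_j,w_{\rm out}$ the *projections*. They are *Gaussian* if their entries are independent standard normal variables, independent of the backbone. The class $\mathcal F_{\rm lut}=\{f_E\}$ is obtained by varying $E$ with everything else fixed. The letters $c,C,c_0,c_1$ denote positive absolute constants.

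## 3 Upper Bound

Let $\Phi$ be the parameter count in which a parameter first used at layer $\ell$ has weight $L-\ell+1$. For unnormalised hard-attention models with all weights trainable, Anonymous (2026, Theorem 6) proves

$$\mathrm{VCdim}=O(\Phi\log(TL\Phi)).\tag{1}$$

A particular backbone can give much less. Call a backbone *idle* if all its sublayers after the first slice output zero.

**Proposition 1 (Idle backbones).** *On an idle backbone, with any projections, $\mathrm{VCdim}(\mathcal F_{\rm lut})=O(Kp\lambda^2\log(2p\lambda))$.*

*Proof.* The output depends only on the row of the last token, so it suffices to bound a shattered set of $n\ge\lambda$ inputs with the same last token. Once the earlier gate patterns are fixed, the $np$ pre-activations of a slice are polynomials of degree at most $\lambda$ in the $\nu=p\lambda$ entries of that row. The same is true of the logits.

Any $M\ge\nu$ such polynomials have at most $2(2eM\lambda/\nu)^\nu$ positivity patterns (Warren, 1968; Bartlett et al., 2019). Applying this $\lambda+1$ times gives $2^n\le(2(2en)^\nu)^{\lambda+1}$. Hence $n=O(p\lambda^2\log(2p\lambda))$. □

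## 4 Lower Bounds

### 4.1 Every bounded backbone

Let $h(X)$ be the last-position state entering the first slice. It does not depend on the table. Put $m=\lfloor\sqrt{(p-2)/3}\rfloor$ and $D=\lfloor(\lambda-3)/2\rfloor$, and define

$$\rho(X)=\sigma(A_1h(X))_1,\qquad t(X)=\sigma(A_1h(X))_{2,\dots,m+1}\big/\rho(X)\quad\text{when }\rho(X)>0.$$

**Theorem 2 (Each row is a network).** *Let $p,\lambda\ge5$. For almost all projections, the following holds on every bounded backbone. For each token $\tau$, let $\mathsf N_\tau:\mathbb R^m\to\mathbb R$ be a ReLU network of width at most $m$ with at most $D$ affine layers. Then some table $E$ satisfies*

$$f_E(X)=\mathbf 1\big[\mathsf N_{x_{T-1}}(t(X))>0\big]\quad\text{for every }X\text{ with }\rho(X)>0.$$

**The construction.** Each slice writes a large carrier vector together with a relatively small signal. The carrier dominates the backbone. It also holds some gates of the next slice open and places others exactly at their kink. A table entry on an open gate then acts as a bias, and an entry on a kink gate acts as a weight. The proof is in Section A.

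Some context must reach the last position, since without attention the VC dimension is at most $K$ (Anonymous, 2026, Proposition 32). Exponentially small differences are enough.

**Definition 3 (Routing).** Let $N=\lfloor p\lambda^2\log p\rfloor$. A set $\mathcal X$ of inputs is *separated* if, for each token, at most $N$ members end in that token and their states $h(X)$ span lines at pairwise angle at least $p^{-c_0\lambda}$. A backbone *routes* if it has a separated set of size at least $KN/2$.

**Theorem 4 (Capacity floor).** *Let $p,\lambda\ge C$. Fix a bounded backbone and a separated set $\mathcal X$. With probability at least $1-e^{-cp}$ over Gaussian projections, $\mathcal F_{\rm lut}$ shatters a subset of $\mathcal X$ of size at least $c|\mathcal X|$. In particular, if the backbone routes, then with this probability*

$$\mathrm{VCdim}(\mathcal F_{\rm lut})=\Omega(Kp\lambda^2\log p).$$

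### 4.2 Almost every unnormalised backbone

Theorem 4 uses the depth of the slices alone. The next result makes the frozen layers do the decoding.

**Theorem 5 (Generic backbones).** *Let $\lambda\ge2$ and $r=\min\{p,d_h\}$, and let $B\ge2$ be a power of two. Suppose that*

$$r\ge CH(L+\log T),\qquad T\ge LB+4,\qquad K\ge C(T+rL^3B\log B).$$

*For almost every unnormalised backbone, with hard or softmax attention, the following holds with probability at least $1-e^{-cr/H}$ over Gaussian projections. One can reset $w_{\rm out}$ and the first row of $A_2$ so that*

$$\mathrm{VCdim}(\mathcal F_{\rm lut})\ge cKr\log B\sum_{\ell\in\Lambda\setminus\{\ell_1\}}(L-\ell-2)_+ .$$

The two reset vectors are frozen before any labels are seen.

**The construction.** The first two slices bring all positions to nearly the same state. The FFNs are then locally linear and every head is close to a tie, so small offsets in the table decide all attention choices. The last position copies a stored real from a key token. Each later layer subtracts one digit from it by choosing among at most $B$ context tokens. The proof is in Section B.

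## 5 Consequences

### 5.1 The floor is exact

**Corollary 6.** *Let $p\ge C$, $C\le\lambda\le p^{O(1)}$, $K\ge N$ and $T\ge2$. For every depth and placement, there is a bounded routing backbone on which $\mathrm{VCdim}(\mathcal F_{\rm lut})=\Theta(Kp\lambda^2\log p)$ with probability at least $1-e^{-cp}$.*

*Proof.* Embed the tokens as equally spaced unit vectors $y_\tau$ on an arc of length one, with no positional encoding. Let the first attention sublayer average the normalised states uniformly, and let all other sublayers vanish.

The input $(\tau',\dots,\tau',\tau)$ has state $(1+1/T)y_\tau+(1-1/T)y_{\tau'}$. Its angle grows at rate at least $1/16$ with that of $y_{\tau'}$. Thus $N$ evenly spread choices of $\tau'$ give angles at least $1/(32N)\ge p^{-c_0\lambda}$ apart. This backbone routes and is idle, so Theorem 4 and Proposition 1 both apply. □

When $\Lambda$ is the last $\lambda$ layers, $\Omega_\Lambda=Kp\lambda(\lambda+1)/2$. Up to the logarithm, an unhelpful backbone can therefore cancel the advantage of early placement and nothing more. For $\Lambda=[L]$ the floor is already of order $\Omega_\Lambda\log p$.

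### 5.2 Freezing costs a constant factor

**Corollary 7.** *Consider hard attention in the tightness window $\Phi=O(\Omega_\Lambda)$, $\Omega_\Lambda=T^{O(1)}$. Suppose that $d_h=\Omega(p)$ and*

$$r\ge CH(L+\log T),\quad T\ge CL^2,\quad K\ge C\max\{T,p^2L^6\},\quad L-\ell_2\ge\max\{3,(L-\ell_1)/2\}.$$

*For almost every unnormalised backbone, with the projections and probability of Theorem 5, both $\mathcal F_{\rm lut}$ and the fully trainable class have VC dimension $\Theta(\Omega_\Lambda\log T)$.*

*Proof.* Take $B$ to be the largest power of two at most $T^{1/3}$. The condition on $\ell_2$ makes the sum in Theorem 5 comparable to $\sum_{\ell\in\Lambda}(L-\ell+1)$. The upper bound is (1). □

The placement condition holds for every run of at least five consecutive layers. Hence the factor $\Theta(L/\lambda)$ between earliest and latest placement appears on almost every backbone.

The condition also holds for $\Lambda=\{1,2\}$ when $L\ge5$. There an idle backbone gives $O(Kp\log p)$, while almost every perturbation of it, however small, gives $\Theta(KpL\log T)$.

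**Remark 8 (Gate and normalisation).** The floor is due to the gate. With additive injection $h\leftarrow h+U_jz$ on an idle backbone, a row only shifts a threshold, so the VC dimension is at most $K$.

The floor also needs unbounded gains. If $z$ is RMS-normalised, states are bounded uniformly over tables. When $L\notin\Lambda$, a large constant output in the last FFN then fixes the label with probability close to one. This normalisation preserves both bounds of Anonymous (2026, Propositions 22 and 35), but it removes the floor.

## 6 Related Work

**VC dimension and digit extraction.** Storing many labels in one real is a technique of Bartlett et al. (1998; 2019). Yang et al. (2026) extract digits with a quadratic attention score, and Anonymous (2026) moves the stored reals into a GLI table. Section B borrows that score and that storage scheme. All of these lower bounds choose the decoder's weights. Theorem 5 obtains the GLI rate from weights that it cannot choose.

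**Training only gains.** Giannou et al. (2023) show that tuning the scales and shifts of normalisation layers lets a random ReLU network reproduce a narrower one. Expressing an arbitrary matrix through a diagonal one, as in Lemma 9(b), is their idea. GLI has no shifts, applies its gains after the ReLU, and is interleaved with an arbitrary backbone. The carrier is what handles these differences. Theorem 2 can be read as saying that a table contains a token-routed mixture of deep experts, in the spirit of Roller et al. (2021).

**Frozen random Transformers.** Zhong & Andreas (2024) study embedding-only training empirically, and Hsu & Lai (2026) obtain universal approximation by prompting random attention. The closest result to Theorem 5 is that of Liu et al. (2026), who prove that a random Transformer simulates narrower ones through its embedding. Like us, they solve generic linear systems for the embeddings. Their required width is exponential in $L$ once there are several heads or residual connections. Theorem 5 needs width $O(H(L+\log T))$, allows ReLU FFNs with biases, and works through state-dependent gates. Parking unused attention on the first token follows the attention-sink idea (Xiao et al., 2024).

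## 7 Conclusion and Limitations

A gated lookup table does not need a backbone designed for it. Its own gates guarantee capacity quadratic in the number of slices, and a generic unnormalised backbone supplies the rest of the depth-weighted rate.

Both constructions use exact arithmetic and very large entries. They do not cover implementations that normalise the injection, and they say nothing about what gradient descent finds. Theorem 5 spends the first slice, resets two vectors and needs width linear in $HL$. We have not shown that these costs are necessary. Whether generic pre-norm backbones exceed the floor remains open.

## A Proof of the Capacity Floor

Put $q=m^2$, $S=[q]$, $I=[m]$ and $M_j=A_{j+1}U_j\in\mathbb R^{p\times p}$. Note that $p-q\ge2(q+1)$. Brackets select rows and columns, and division of vectors is coordinatewise.

### A.1 General position and the carrier

**Lemma 9.** *For almost all projections:*

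*(a) all minors of every $M_j$, and all entries of $U_\lambda^\top w_{\rm out}$, are nonzero;*

*(b) each map $\alpha\mapsto M_{j+1}[I,S]\,\mathrm{diag}(\alpha)\,M_j[S,I]$ is a bijection from $\mathbb R^S$ to $\mathbb R^{m\times m}$.*

*Proof.* When $U_j$ has rank $p$, the map $A_{j+1}\mapsto M_j$ is linear and onto. So it suffices to exclude a null set of matrices $M_j$. Each condition is the nonvanishing of a polynomial that is not identically zero. To see this for (b), identify $S$ with $[m]^2$. Take column $(a,b)$ of the left factor to be $e_a$, and row $(a,b)$ of the right factor to be $e_b^\top$. □

We construct vectors $v_j$ and $g_{j+1}=M_jv_j$, together with sets $O_{j+1}$ of $q+1$ gates on which $g_{j+1}$ is positive.

Start with $v_1=\pm e_1$. All entries of $g_2$ are nonzero, so one of the two signs gives at least $q+1$ positive entries. Let $O_2$ be the first $q+1$ of them.

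For $2\le j<\lambda$, take a unit vector $v_j$ supported on $O_j$ and in the kernel of $M_j[S,O_j]$. By (a), all its entries on $O_j$ are nonzero. Also by (a), $g_{j+1}$ vanishes on $S$ and nowhere else. Choose the sign of $v_j$ and the set $O_{j+1}$ as before. Then

$$g_j[S]=0,\qquad g_j[O_j]>0\qquad(3\le j\le\lambda).$$

We also need the matrix

$$G=M_2[I,O_2]\ \mathrm{diag}\big(v_2[O_2]/g_2[O_2]\big)\ M_1[O_2,\{2,\dots,m+1\}]$$

to be invertible. The product of its first two factors has rank $m$ and depends on $M_1$ only through the first column. Hence $G$ is invertible outside a further null set.

### A.2 Proof of Theorem 2

Fix $\tau$ and consider the finitely many inputs that end in $\tau$ and have $\rho>0$. Let $h_j$ be the last-position state entering slice $j$. Since the backbone is bounded,

$$h_{j+1}=h_j+U_j\big(z_j\odot\sigma(A_jh_j)\big)+O(1)$$

whatever happens at the other positions. The rows can therefore be designed separately.

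Let $\varepsilon\to0$ and set

$$R_j=\varepsilon^{-(j-1)\lambda},\qquad \eta_j=\varepsilon^{\lambda+1-j}\ \ (3\le j\le\lambda),\qquad \eta_2=\eta_3.$$

For $2\le j\le\lambda$ we maintain

$$h_j=O(R_j),\qquad A_jh_j=\rho R_j\big(g_j+\eta_ju_j+o(\eta_j)\big),\tag{2}$$

where $u_j$ depends on the input but not on $\varepsilon$. We have $R_j=o(R_{j+1}\eta_{j+1})$. Consequently, if

$$z_j\odot\sigma(A_jh_j)=\rho R_{j+1}\big(v_j+\eta_{j+1}y_j+o(\eta_{j+1})\big),$$

then (2) holds at $j+1$ with $u_{j+1}=M_jy_j$. Entries of $z_j$ not specified below are zero.

*Loading the input.* Take $z_1=R_2(v_1+\eta_2\mathbf 1_{\{2,\dots,m+1\}})$. Then $y_1$ carries $t$ in coordinates $2,\dots,m+1$.

For $2\le j<\lambda$, choose $\beta_j$ supported on $O_j$ and set

$$z_j[O_j]=\frac{R_{j+1}}{R_j}\cdot\frac{(v_j+\eta_{j+1}\beta_j)[O_j]}{g_j[O_j]}.\tag{3}$$

At $j=2$ the equality $\eta_2=\eta_3$ gives $y_2=\beta_2+(v_2/g_2)\odot u_2$. The matrix $M_2[S,O_2]$ is onto, so $u_3[I]=Gt+b$ for any $b$ we like. Choose $b$ to make this positive on all inputs. Then $t$ is an affine function of $\sigma(u_3[I])$.

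*One step.* For $3\le j<\lambda$, supplement (3) with

$$z_j[S]=\frac{R_{j+1}\eta_{j+1}}{R_j\eta_j}\,\alpha_j.$$

Now $\eta_j=o(\eta_{j+1})$, so the old signal is negligible on the open gates. Thus $y_j[O_j]=\beta_j[O_j]$ and $y_j[S]=\alpha_j\odot\sigma(u_j[S])$. Since $M_j[S,O_j]$ is onto,

$$u_{j+1}[S]=M_j[S,S]\big(\alpha_j\odot\sigma(u_j[S])\big)+b_j,$$

with $\alpha_j$ and $b_j$ both arbitrary.

*One network layer.* Take $\alpha_j=\mathbf 1_I$, and take $b_j$ so large that $u_{j+1}[S]>0$ on all inputs. By Lemma 9(b), the next step can then realise

$$u_{j+2}[I]=W\sigma(u_j[I])+b$$

for any $W$ and $b$. There are $\lambda-3\ge2D$ steps available, so we can place $\mathsf N_\tau(t)$ in the first coordinate. In any leftover step take $\alpha_j=e_1/M_j[1,1]$ and $b_j=0$. At the end, $\sigma(u_\lambda[1])=\sigma(\mathsf N_\tau(t))$.

*Read-out.* Let $a=U_\lambda^\top w_{\rm out}$ and pick $k\in O_\lambda$. Let $\theta>0$ be smaller than every positive value of $\mathsf N_\tau$ on the inputs. Set

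$$z_\lambda[1]=\frac{R_{\lambda+1}}{R_\lambda\eta_\lambda a_1},\qquad z_\lambda[k]=-\frac{R_{\lambda+1}\theta}{R_\lambda\, g_\lambda[k]\,a_k}.$$

The logit is $\rho R_{\lambda+1}\big(\sigma(\mathsf N_\tau(t))-\theta+o(1)\big)$. For small $\varepsilon$ it has the required sign on every input. □

### A.3 Shattering separated points

**Lemma 10.** *Let $m,D\ge C$. Every finite $Y\subset[0,1]$ with gaps at least $\delta=m^{-c_1D}$ has a subset of size at least $c\min\{|Y|,m^2D^2\log m\}$ that is shattered by ReLU networks of width $m$ with at most $D$ affine layers.*

*Proof.* We use Theorem 1.1 of Shen et al. (2022) in dimension one. For positive integers $a,b$, every 1-Lipschitz function on $[0,1]$ is uniformly within $131/(a^2b^2\log_3(a+2))$ of a ReLU network of width $81(a+2)$ with $11b+20$ hidden layers.

Any assignment of values $\pm1/(2J)$ to the grid $\{i/J:0\le i<J\}$ extends to a 1-Lipschitz function. So for some $J=\Theta(m^2D^2\log m)$, this grid is shattered with width $m$ and at most $D/2$ affine layers.

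Now hash $Y$ into the grid by $y\mapsto\lfloor J\{\alpha y\}\rfloor/J$, with $\alpha$ uniform on $[0,1/\delta]$. For $y\ne y'$, the number $\alpha|y-y'|$ is uniform on an interval of length at least one. A collision therefore has probability at most $4/J$. Among $n=\min\{|Y|,\lfloor J/4\rfloor\}$ points, the expected number of colliding pairs is at most $n/2$. Some $\alpha$ is thus injective on at least $n/2$ of them.

On a finite set, a step function is exactly a difference of two ReLUs. One hidden layer of width $m$ can therefore extract a digit in base $\lfloor m/2\rfloor$ while carrying the remainder and the integer part. The two roundings in the hash take $O(1+\log_m(J/\delta))$ layers. This is at most $D/2$ when $c_1$ is small and $C$ is large. □

### A.4 Proof of Theorem 4

Let $\delta_0=p^{-c_0\lambda}$. Two rows of $A_1$ map $h(X)/\|h(X)\|$ to a standard planar Gaussian. With probability $1/8$ its angle lies in $(0,\pi/4)$. If these are the first two rows, then on that event $\rho>0$ and $t_1$ is the tangent of the angle.

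Two states at angle $\theta$ have images $g$ and $g\cos\theta+\xi\sin\theta$, with $g,\xi$ independent standard Gaussians. Decompose $\xi$ along and across $g$. The images can be within angle $\delta$ only if

$$|\xi_\perp|\sin\theta\le(\|g\|+|\xi_\parallel|)\tan\delta.$$

For two members of $\mathcal X$ with the same last token, this has probability at most $C\delta/\delta_0$.

Set $\delta=\delta_0/(16CN)$. Call an input *good* if its angle lies in $(0,\pi/4)$ and is at least $\delta$ from that of every other member with the same last token. Each input is good with probability at least $1/16$. Hence at least $|\mathcal X|/32$ inputs are good with probability at least $1/32$.

There are $\lfloor p/2\rfloor$ independent pairs of rows, so some pair succeeds with probability at least $1-e^{-cp}$. Relabel it as the first pair. This is allowed because Theorem 2 almost surely holds for every ordering of the gates.

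For each last token, the good inputs have values $t_1\in(0,1)$ with gaps at least $\delta$. We have $\delta\ge m^{-c_1D}$ when $c_0$ is small and $p,\lambda$ are large. Since $N=O(m^2D^2\log m)$, Lemma 10 shatters a constant fraction of these inputs. Theorem 2 realises the required networks for all tokens at once. □

## B Proof of the Generic Lower Bound

Notation introduced in Section A is not used here. Put $n=\lfloor r/8\rfloor$, so that $HL<n$, $2n\le\min\{d_h,p/4\}$ and $2n+1<d$.

Draw the backbone weights as independent Gaussians too. Every failure below is either a null event or a shortage of open gates, and we bound the latter conditionally on the backbone. Fubini's theorem then gives the statement for almost every backbone. At a nonzero state independent of $A_j$, at least $2n$ of the gates $2,\dots,p$ are open except with probability $e^{-cp}$.

### B.1 Generic weights and scaling

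The *homogeneous model* is the network with all biases deleted.

**Lemma 11 (Fresh weights).** *Let $y_1,\dots,y_j$, with $j\le d_h$, be linearly independent vectors that do not depend on the weights in question.*

*(a) For any head, $(Vy_1,\dots,Vy_j)$ has a conditional density, and so does $(y_1^\top Q,\dots,y_j^\top Q)$.*

*(b) Almost surely, a homogeneous residual FFN keeps these vectors independent, and agrees near $y_1$ with an invertible linear map.*

*Proof.* For (a), the first matrix factor almost surely preserves independence, and the second is Gaussian.

For (b), each pre-activation at $y_1$ is almost surely nonzero unless the whole preceding layer is off, in which case it vanishes near $y_1$. For each of the finitely many activation patterns, independence and invertibility are polynomial conditions. Both hold at zero weights, so both hold almost surely. □

**Lemma 12 (Scaling).** *Suppose the states entering a layer are $R(y_i+o(1))$ as $R\to\infty$, and any gains $z$ in that layer are fixed. Suppose that in the homogeneous model at $(y_i)$, the maximisers for each head and query all have the same state. Then the outgoing states are $R(y_i'+o(1))$, where $(y_i')$ is the homogeneous output.*

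*Proof.* Non-maximisers lose by order $R^2$, so their attention weight tends to zero under either attention rule. The remaining operations are Lipschitz, and biases contribute $O(1)$. □

### B.2 Sample set

A *program* is a triple $P=(\ell,u,b)$ with

$$\ell\in\Lambda\setminus\{\ell_1\},\qquad u\in[n],\qquad 1\le b\le b_\ell:=(L-\ell-2)\log_2B.$$

It will read bit $b$ of the $u$-th real stored at layer $\ell$. Choose powers of two $\beta_{\ell+2},\dots,\beta_{L-1}\in[1,B]$ with product $2^{b-1}$. Put $\beta_L=2$ and $\gamma_k=(\beta_{\ell+2}\cdots\beta_k)^{-1}$, so that $\gamma_L=2^{-b}$.

Each program owns a *reader* token, a *decoy* token, and *digit* tokens $(k,s)$ for $\ell+2\le k\le L$ and $0\le s<\beta_k$. We also reserve a start token $\star$ and one filler token per position. At least $K/2$ tokens remain, and we call them *keys*.

For each program $P$ and key $\tau$, form the length-$T$ input

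$$X(P,\tau)=(\star,\ \text{fillers},\ \text{digit tokens},\ \text{decoy},\ \tau,\ \text{reader}).$$

Every token occurs at only one position across the whole sample set.

### B.3 Synchronising the positions

**Lemma 13.** *Let $v$ be the first column of $U_2$. With probability at least $1-e^{-cr/H}$, one can reset the first row of $A_2$, retain at least half the inputs, and choose a $2n$-dimensional subspace $\mathcal E\not\ni v$ with the following property. For every $\delta:\Sigma\to\mathcal E$ with $\delta(\star)=0$, the first two slices can be set so that, on the retained inputs, the states after the second slice are*

$$R^3\big(v+\delta(x_i)+o(1)\big)\qquad(R\to\infty).$$

*These choices do not depend on layers after $\ell_2$.*

*Proof.* The states entering the first slice are almost surely nonzero, because the FFN adds a Gaussian bias. Let $g=\lfloor n/H\rfloor$. Discard an input if at some position none of the first $g$ gates is open. By Markov's inequality, more than half the inputs are discarded with probability at most $2T2^{-g}$.

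The state at position $0$ does not depend on the input. Consider the span of $n$ columns of $U_1$ whose gates are open there. By Lemma 11(a), the $gH\le n$ functionals

$$(U_1e_j)^\top Q_{\ell_1+1,a}\qquad(j\le g,\ a\le H)$$

are almost surely independent on this span. Let $y$ be its least-norm vector on which they all equal one. Make $\star$ write $R^2y$, and give every other token $z_1=R\mathbf 1_{[g]}$.

At the next layer, every head at a position $i\ge1$ gives position $0$ a positive score of order $R^3$. All its other scores are $O(R^2)$. After attention, the states divided by $R^2$ therefore converge to

$$y_0=y+\sum_aV_{\ell_1+1,a}y\quad\text{at position }0,\qquad y_1=\sum_aV_{\ell_1+1,a}y\quad\text{elsewhere}.$$

These two vectors are almost surely independent.

The same description, with two independent limit vectors, persists until the second slice. For FFNs this is Lemma 11(b). For attention, $y_1^\top Q(y_0-y_1)\ne0$ almost surely, so Lemma 12 applies. Given the attention choices, independence of the outputs is a polynomial condition on the value weights that holds at zero.

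Let $y_0,y_1$ now denote the limits entering the second slice. Reset the first row of $A_2$ to be positive on both. Let $\mathcal E$ be the span of $2n$ other columns of $U_2$ whose gates are open at $y_1$. Set each gain to $R$ times the desired column coefficient, divided by the limiting gate value. The old state is $O(R^2)$, and the claim follows. □

By Lemma 12, it remains to realise every labelling in the homogeneous model started at $v+\delta(x_i)$, with unique maximisers and nonzero logits.

### B.4 The base trajectory

Start all positions at $v$, with all later gains zero. By Lemma 11(b), each FFN agrees near this trajectory with an invertible linear map $F_k$. After layer $k$, change coordinates by $(F_k\cdots F_{\ell_2+1})^{-1}$, keeping the same names for the transformed matrices. Lemma 11(a) still applies, because the change affecting a head depends only on earlier layers.

In these coordinates the FFNs are locally the identity. The base state $v_k$, with $v_{\ell_2}=v$, and the deviations $\delta_i$ from it evolve as

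$$v_k=v_{k-1}+\sum_aV_{k,a}v_{k-1},\qquad \delta_i\leftarrow\delta_i+\sum_aV_{k,a}\delta_{j(i,a)},\tag{4}$$

where $j(i,a)$ is the position selected by head $a$. Almost surely, no $v_k$ lies in $\mathcal E$.

For each slice at a layer $\ell>\ell_2$, let $\mathcal D_\ell$ be the span of $n$ output columns whose gates are open at $v_\ell$. These exist except with total probability $Le^{-cp}$. Let $\mathcal D_{\ell_2}$ be the span of $n$ of the columns spanning $\mathcal E$. Almost surely $v_\ell\notin\mathcal D_\ell$. For $y\in\mathcal D_\ell$, write $y_u$ for its coordinates in these columns.

### B.5 Decoding directions

Abbreviate $Q_k=Q_{k,1}$ and $V_k=V_{k,1}$.

**Lemma 14.** *Almost surely, the following holds for every program $(\ell,u,b)$. For all vectors $q_k$ sufficiently close to $v_{k-1}$, there are $\chi_{\ell+2},\dots,\chi_L\in\mathcal E$, continuous in $(q_k)$, such that*

$$\begin{aligned}
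q_k^\top Q_k\chi_k&=0,\\
(V_{\ell+1}y)^\top Q_k\chi_k&=y_u&&(y\in\mathcal D_\ell),\\
(V_i\chi_i)^\top Q_k\chi_k&=-\gamma_i&&(\ell+2\le i<k).
\end{aligned}\tag{5}$$

*When $q_k=v_{k-1}$ for all $k$, we also have $V_L\chi_L\notin\mathcal E+\mathbb Rv_L$.*

*Proof.* First take $q_k=v_{k-1}$. Consider the list consisting of $v_{k-1}$, the images under $V_{\ell+1}$ of the basis of $\mathcal D_\ell$, and the vectors $V_i\chi_i$ for $i<k$. We show by induction that this list is linearly independent and determined before layer $k$. For $k=\ell+2$, this follows from Lemma 11(a) and $v_\ell\notin\mathcal D_\ell$.

The list has at most $n+L\le2n$ members. By Lemma 11(a), system (5) therefore has full row rank on $\mathcal E$. Let $\chi_k\ne0$ be its least-norm solution, which does not depend on $V_k$.

Since $v_{k-1}\notin\mathcal E$, the vectors $v_{k-1}$ and $\chi_k$ are independent. Thus $(v_k,V_k\chi_k)$ has a conditional density. This continues the induction, and at $k=L$ it gives the last assertion.

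Finally, least-norm solutions of systems with full row rank persist under small changes of the coefficients and vary continuously. □

### B.6 Fixing the attention pattern

For $\xi\in\mathcal E$ and each head with $k>\ell_2$, define the functionals

$$\phi_{k,a}=v_{k-1}^\top Q_{k,a},\qquad\psi_{k,a}=(v_{k-1}+\xi)^\top Q_{k,a}.$$

There are fewer than $2n$ of them. For fixed $\xi\ne0$, Lemma 11(a) makes them almost surely independent on $\mathcal E$. This holds simultaneously for a countable dense set of $\xi$. We can therefore pick such a $\xi$ with $\phi_{k,a}(\xi)<0$ for every head. Positive rescaling of $\xi$ preserves both properties.

Choose the read-out $w$ orthogonal to $v_L$ and $\xi$, but not to all of $\mathcal E$. By Lemma 14, we can also require $w^\top V_L\chi_L\ne0$ for every program when $q_k=v_{k-1}$.

Now shrink $\xi$ until three conditions hold:

- the FFNs remain locally linear along $v_k+\xi$;
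- $\psi_{k,a}(\xi)<0$ for every head;
- near $q_k=v_{k-1}+\xi$, Lemma 14 applies and $w^\top V_L\chi_L\ne0$.

For any list of *priorities* $\pi(k,a)$, independence gives an offset $\zeta\in\mathcal E$ with $\phi_{k,a}(\zeta)=-1$ and $\psi_{k,a}(\zeta)=\pi(k,a)$ at every head. Give the following tokens the deviation $\eta\zeta$, where $\eta>0$ is small.

| Token | Priority |
|---|---|
| filler | $0$ at every head |
| key | $1$ at every head |
| decoy of $(\ell,u,b)$ | $0$ at head $(\ell+1,1)$, and $2$ elsewhere |
| digit $(k,s)$ | $3$ at head $(k,1)$, and $0$ elsewhere |

All keys share one offset, and the digit tokens of layer $k$ share one offset $\zeta_k$. The reader of $P$ receives the deviation $\xi+\eta\xi_P$, with $\xi_P\in\mathcal E$ chosen below.

Measure scores relative to position $0$. A position other than the reader gives every other visible position, including itself, the score $-\eta+O(\eta^2)$. It therefore selects position $0$, and by (4) its deviation is unchanged.

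The reader scores itself at $\psi_{k,a}(\xi)+O(\eta)<0$, and scores the other tokens at $\eta\pi(k,a)+O(\eta^2)$. So it selects:

- the key at head $(\ell+1,1)$;
- the tied digit tokens of layer $k$ at head $(k,1)$, for $k\ge\ell+2$;
- the decoy at every other head.

By (4), the reader's final state is $v_L+\xi+\eta(\xi_P+\Delta_P)$, where $\Delta_P$ does not depend on $\xi_P$, $\eta$ or the key. Choose $\xi_P$ so that $w^\top(\xi_P+\Delta_P)=0$. The logit is then exactly zero.

Fix $\eta$ small enough for all the strict comparisons and local descriptions above, and for the gates defining each $\mathcal D_\ell$ to stay open at the key. Let $q_k$ be the reader's state entering layer $k$, and take the vectors $\chi_k$ from Lemma 14. Note that $q_k^\top Q_k\zeta_k=3+O(\eta)\ne0$. Nothing so far depends on the labels.

### B.7 Digit extraction and conclusion

Fix a labelling. For each $(\tau,\ell,u)$ with $b_\ell\ge1$, form the binary number

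$$y^{\tau,\ell}_u=0.a_1a_2\dots a_{b_\ell}1.$$

Here $a_b$ is the label of $X((\ell,u,b),\tau)$ if that program has $w^\top V_L\chi_L>0$, and is the complement of the label otherwise.

Let $\mu_\ell=\varepsilon^{L-\ell}$ with $\varepsilon\to0$. At layer $\ell$, make key $\tau$ add $\mu_\ell y^{\tau,\ell}\in\mathcal D_\ell$ to its state. At $\ell_2$ this is part of $\delta(\tau)$. At later slices one row suffices, because the key's state is the same in every program and the required gates are open. All other later gains are zero. Earlier writes are $o(\mu_\ell)$, so the key enters layer $\ell+1$ with the extra deviation $\mu_\ell(y^{\tau,\ell}+o(1))$.

Fix a program $(\ell,u,b)$, and write $\mu=\mu_\ell$ and $y=y^{\tau,\ell}$. For $k<L$, set $M_k=1$ and $\kappa_{k,s}=s$. Set $M_L=M$ and $\kappa_{L,s}=M(s-\frac12)$, where $M$ is large and fixed. Add to the deviation of digit token $(k,s)$ the vector

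$$\mu\,\kappa_{k,s}\,\chi_k-\mu^2M_k\gamma_k\frac{s(s+1)}2\cdot\frac{\zeta_k}{q_k^\top Q_k\zeta_k}.$$

For small $\varepsilon$, all strict comparisons of Section B.6 survive. Only the ties among digit tokens remain to be resolved.

Suppose the reader has selected the digits $s_i$ for $i<k$. It then enters layer $k$ with state

$$q_k+\mu(Y_k+o(1)),\qquad Y_k=V_{\ell+1}y+\sum_{\ell+2\le i<k}s_iV_i\chi_i.$$

By (5), the score of $(k,s)$ is, up to a term independent of $s$,

$$\mu^2M_k\Big(s\varrho_k-\gamma_k\frac{s(s+1)}2+o(1)\Big),\qquad \varrho_k=y_u-\sum_{\ell+2\le i<k}s_i\gamma_i.$$

The increment from $s-1$ to $s$ is proportional to $\varrho_k-s\gamma_k$. This is nonzero because of the trailing $1$ in $y_u$. The unique maximiser is therefore $s_k=\lfloor\varrho_k/\gamma_k\rfloor$, the next mixed-radix digit of $y_u$. Since $\beta_L=2$ and $\gamma_L=2^{-b}$, the last digit is $s_L=a_b$.

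The logit is

$$\mu\Big(w^\top Y_L+M\big(a_b-\tfrac12\big)\,w^\top V_L\chi_L+o(1)\Big).$$

The first term is bounded independently of $M$. Take $M$ large, then $\varepsilon$ small, and finally $R$ large in Lemma 13. Every retained input then receives its prescribed label. The retained set is thus shattered, and its size is at least

$$\frac K4\,n\log_2B\sum_{\ell\in\Lambda\setminus\{\ell_1\}}(L-\ell-2)_+ .$$

The total failure probability is at most $2T2^{-\lfloor n/H\rfloor}+Le^{-cp}$, which is at most $e^{-c'r/H}$ for an absolute $c'>0$ under the hypothesis on $r$. This proves Theorem 5. □
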